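# Incompleteness and Worst-Case Performance of the CompAPO Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

CompAPO is the version of Asynchronous Partial Overlay (APO) that was designed to terminate on every Distributed Constraint Satisfaction Problem (DisCSP). We show that it can run forever, although every message is delivered and every channel preserves order. Two infinite loops are constructed. The first has three agents, and each of its mediation sessions solves the entire problem, so no rule for enlarging subproblems can prevent it. It depends on how mediators choose among solutions. The second has ten agents and never reaches a solution. Every choice after the initial values is forced, so no rule for choosing solutions can prevent it. We give two modifications that together bound the number of completed sessions by $n+6ne$, for $n$ agents and $e$ binary constraints. Neither suffices alone. Even with both, the worst-case communication load is exponential: $\Omega(2^n/n^2)$ messages on problems with a unique solution and at most $2n$ values per agent, and $\Omega((2-\varepsilon)^n)$ messages with domains whose size depends only on $\varepsilon$. Limiting local value changes and replacing the locking protocol yields a complete algorithm that sends $O(n^3e)$ messages.

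## 1. Introduction

Cooperative mediation solves a Distributed Constraint Satisfaction Problem (DisCSP) by letting agents take temporary control of parts of it. An agent that has a conflict locks a group of agents, solves their subproblem, and enlarges the group if its solution harms an outsider. Mailler and Lesser (2006) introduced this approach with the Asynchronous Partial Overlay (APO) algorithm. One of their motives was to avoid the exponential number of messages exchanged by trial-and-error search.

APO has an infinite run on eight agents (Grinshpoun, Zazon, Binshtok, & Meisels, 2007). Grinshpoun and Meisels (2008), cited below as GM, traced the failure to partial and to neighboring mediation sessions, and proposed a corrected algorithm, CompAPO. Their completeness theorem (GM, Theorem 2) rests on two claims. One is that within every $n$ sessions some group grows or the algorithm stabilizes (GM, Lemma 7). The other is that a session of all agents leads to a stable state (GM, Lemma 4). Their experiments also show a low communication load. We know of no later correction of these claims, and of no worst-case analysis of the number of messages.

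We ask how much can be guaranteed for an algorithm of this form. Both claims, and the completeness theorem, turn out to be false. Moreover, each of the two natural directions of improvement meets its own counterexample. Making groups grow faster does not help, because there is a loop in which all groups are maximal from the start (Theorem 1). Replacing the mediator's solver by another that minimizes external violations does not help, because there is a loop in which every session has a unique best solution (Theorem 2).

Removing the causes of both loops gives a polynomial bound on the number of completed sessions (Theorem 3). It does not give a polynomial bound on communication. APO lets an agent resolve a conflict by changing its own value, in order to save the messages of a session. We show that this shortcut can cost almost $2^n$ messages (Theorem 4), and that the base 2 is exact for a stretch of local changes under fixed priorities. A variant that limits the shortcut and acquires locks in a fixed order is complete and sends polynomially many messages (Theorem 5). All our negative results concern worst-case delays and initial values, so they are consistent with the measurements of GM.

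The closest earlier work is the loop for APO. Our second scenario borrows its pattern of two pairs of mediators that take turns. That loop, however, contains partial sessions, which CompAPO forbids. Noshiro and Hasebe (2023) found termination flaws in a different family of algorithms, based on ADOPT. The multiplication of updates along parallel paths, which drives our lower bound, is known from asynchronous shortest-path algorithms (Lynch, 1996) and from self-stabilization (Devismes, Ilcinkas, Johnen, & Mazoit, 2023). Here it has to be produced from a legal initial state, despite the flags and priorities of APO. Our repairs use two standard tools, logical time stamps (Lamport, 1978) and ordered locking (Havender, 1968).

Sections 2 and 3 describe the model and the algorithm. Section 4 presents the loops, and section 5 explains their causes. Section 6 bounds the number of sessions of the modified algorithm, and section 7 proves the lower bound. Section 8 presents the complete variant, and section 9 concludes.

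## 2. Distributed Constraint Satisfaction

A DisCSP has $n$ agents, each holding one variable with a finite domain. We identify an agent with its variable. There are $e\ge1$ binary constraints, each listing the allowed pairs of values of two *neighbors*. Two values *conflict* if their pair is not allowed, and a *solution* is an assignment to all agents without conflicts.

A constraint that allows every pair is called *universal*. Our constructions use such constraints. They can be avoided, without affecting the runs, by adding to every domain a value that conflicts with everything.

The communication model is that of GM. Each ordered pair of agents has a first-in-first-out (FIFO) channel, written $i\to j$. In a *run*, every message is delivered after a finite delay. An algorithm is *complete* if every run stops, either at a solution or with a correct announcement that none exists.

## 3. The CompAPO Algorithm

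An agent has a value, a lock, and a *flag* that is raised when it wishes to mediate. Its *view* (*agent_view*) stores what it knows about the agents it has exchanged **init** messages with. Its *init_list* names the agents whose **init** it still awaits. Its *good_list* consists of itself and the agents of its view that are connected to it by a path within the view. Its *priority* is the size of its *good_list*, with ties broken by name. The following rules restate Algorithms 1–5 of GM.

- **Initialization.** An agent picks a random value, raises its flag, and exchanges **init** messages with its neighbors.

- **Check.** This procedure follows the handling of **init**, **ok?** and **accept!**, and the closing of a session. It does nothing if the agent is locked or its *init_list* is nonempty. Otherwise the agent *examines* its view.
  - If it sees a conflict and no raised flag of higher priority, it acts. When all its conflicts are with lower-priority neighbors and it has a *free* value (one without conflicts in its view), it makes a *local change* to such a value and sends **ok?**. Otherwise it *opens a session*: it locks itself and sends **evaluate?** to its *good_list*, the *members* of the session. Neither action alters its own flag.
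  - If it does not act, it sets its flag according to whether it sees a conflict, and sends **ok?** if the flag has changed.

- **evaluate?** The receiver marks the mediator's flag as raised. If it is locked, or knows of a raised flag of higher priority than the mediator, it answers **wait!**, and the mediator cancels the session. Otherwise it locks itself and answers **evaluate!**. This reply *labels* each of its values with the agents that the value conflicts with in its view.

- **Closing.** When all members have sent **evaluate!**, the session is *completed*. The mediator chooses a solution $s$ of the members' subproblem with the fewest *external violations*, that is, labeled conflicts with non-members. If the subproblem is unsolvable, it announces that there is no solution. Otherwise it sends **init** to each violated agent outside its view and puts that agent on its *init_list*. It sends **accept!**, with all of $s$ and its own flag, to the members, and **ok?** to the rest of its view. It copies $s$ into its view and unlocks.

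- **accept!** The receiver adopts its new value and copies $s$ and the mediator's flag into its view. It puts on its *conc_list* each non-member whose viewed value does not conflict with the new value. It unlocks and sends **ok?**.

- **ok?** This message carries the sender's value, flag and priority, and goes to its whole view. The receiver updates its view. If the sender is on its *conc_list*, the entry is deleted. If in addition the received value conflicts with its own, it sends **add!** to the mediator that caused the entry.

- **add!** The mediator sends **init** to the reported agent and puts it on its *init_list*.

We write **ok?**$(v)$ for a message that carries the value $v$. A mediator handles its own membership internally and adopts its new value when it closes the session. Any **ok?** that it sends to a member at that point, for instance to lower its flag, is delivered in our runs immediately after the **accept!**.

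The runs that we construct contain no **wait!** before the point at which they prove their claim. They are therefore the same in the busy-waiting and interrupt-based versions of CompAPO. Their local changes are made with the flag down, so it also does not matter whether a local change is meant to lower the flag.

For the upper bounds we fix three details that the pseudo-code leaves loose. First, the members of a session are fixed when it opens, and a lock is released only by the session that holds it. Second, an agent joins no session before it has the **init** of all its neighbors. Third, it never starts an **init** exchange with an agent that is already in its view or on its *init_list*.

## 4. Two Infinite Loop Scenarios

### 4.1 A Loop of Global Sessions

The agents, in increasing order of name, are $U,P,Q$ and $k\ge0$ *followers* $F_1,\dots,F_k$. The constraint graph is complete, so this is also the order of priority. The domain of $Q$ is $\{0,1\}$, and all other domains are $\{0,1,\bot\}$. The constraints are

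$$P=Q,\qquad U=P,\qquad (U,Q)\in\{(0,0),(1,1),(\bot,0)\},$$
$$(U,F_j)\in\{(0,0),(1,1),(\bot,\bot),(\bot,1)\},$$

and all others are universal. The solutions are the all-0 and all-1 assignments.

Let $(M,M')=(P,Q)$ if $v=0$, and $(M,M')=(Q,P)$ if $v=1$. In *configuration* $T_v$, every agent has value $v$ and sees $v$ everywhere. No agent is locked. All flags are down, also in the views, except possibly for viewed copies of the flag of $U$. These are never consulted, since $U$ has the lowest priority. Table 1 lists the undelivered messages.

| Channel | Contents, oldest first |
|---|---|
| $U\to M$ and each $U\to F_j$ | **ok?**$(o)$, **ok?**$(v)$ |
| $U\to M'$ | **ok?**$(v)$ |

Table 1: Configuration $T_v$. The obsolete value $o$ is $1-v$, and may also be $\bot$ if $v=0$.

**Lemma 1** *From $T_v$ the algorithm can reach $T_{1-v}$ by one session of $M$.*

**Proof:**

1. Deliver **ok?**$(o)$ to each follower. It sees a conflict only with $U$, and $1-v$ is free. It changes to $1-v$. Hold the messages that it sends.
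2. Deliver **ok?**$(o)$ to $M$. It sees a conflict with $U$, and each of its other values conflicts with $M'$. It opens a session.
3. Deliver the **evaluate?** messages. All agents lock themselves and answer **evaluate!**.
4. Deliver all pending **ok?** messages except those in $U\to M'$ and $U\to F_j$. The receivers are locked, so they only update their views.
5. Deliver the replies. There are no outsiders, so both solutions are optimal. Let $M$ choose the one with value $1-v$.
6. Deliver all **accept!** messages, and then all **ok?** messages not sent by $U$. No agent sees a conflict.

Now $U\to M'$ and each $U\to F_j$ contain **ok?**$(v)$, **ok?**$(1-v)$, while $U\to M$ contains **ok?**$(1-v)$. This is $T_{1-v}$. □

**Theorem 1** *For every $n\ge3$, CompAPO has an infinite run on a satisfiable DisCSP with $n$ agents and at most three values per agent, in which every session contains all agents. The solutions chosen in this run agree with each of the following rules:*

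1. *$P$ tries 1 first and $Q$ tries 0 first;*
2. *for $n\ge4$, a mediator assigns the variables in decreasing order of priority, trying the current value first and then the others in the order $0,1,\bot$;*
3. *for $n\ge7$, a mediator changes as few values as possible.*

**Proof:**

Take $k=n-3$. Start with $Q=0$ and all other values $\bot$, and deliver the **init** messages. The only conflict is between $P$ and $Q$. Hence $U$ and the followers lower their flags and send **ok?**$(\bot)$, while $P$ defers to $Q$.

Deliver the followers' messages, and hold those from $U$ to $P$ and to the followers. Agent $Q$ has no free value and opens a session. No agent sees a raised flag above $Q$, so all join. Let $Q$ choose the all-0 solution. Deliver the **accept!** messages, and then all messages not sent by $U$. These include the messages by which $P$ and $Q$ lower their flags.

The result is $T_0$ with $o=\bot$, and Lemma 1 can be applied forever. Each message is delivered within two further applications, so this is a run.

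Rule 1 is immediate. In the first session the mediator sees $Q=0$ and $\bot$ elsewhere, and rules 2 and 3 both select 0. In each later session it sees $v$ at $U,P,Q$ and $1-v$ at the followers. Rule 2 then selects $1-v$ if $k\ge1$, and rule 3 does so if $k\ge4$. □

Mailler and Lesser (2006) try current values first in order to keep changes few. Rules 2 and 3 show that the loop is compatible with this policy. The next scenario removes the dependence on the solver altogether.

### 4.2 A Loop of Forced Choices

Let $q\in\{4,6\}$, and compute values modulo $q$. For $r\in\{0,1\}$ write $r'=1-r$. There are ten agents, $A_r,B_r,X_r,Y_r,Z_r$, with the following domains:

- $A_r$ has $\mathbb Z_q\cup\{\bot\}$, and $B_r$ has $\mathbb Z_q$;
- $X_r$ and $Y_r$ have a plain value $t$ and a starred value $t^*$ for each $t\in\mathbb Z_q$;
- $Z_r$ has the single value 0.

The agents $A_r$ and $B_r$ alternate between two roles. Put $(M_r^t,N_r^t)=(A_r,B_r)$ for even $t$, and $(M_r^t,N_r^t)=(B_r,A_r)$ for odd $t$. The constraints are these:

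1. $Z_r$ is a neighbor of $A_r,X_r,Y_r,B_{r'}$. It forbids $A_r=\bot$ and nothing else. The value $\bot$ is exempt from all the constraints below.
2. $A_r=B_{r'}$.
3. $X_r$ and $Y_r$ are not both starred.
4. Each of $X_r,Y_r$ is constrained with each of $A_r,B_r$ as in Table 2.

| Value of $X_r$ or $Y_r$ | Allowed values of $M_r^t$ | Allowed values of $N_r^t$ |
|---|---|---|
| $t$ | $t-1$ | $t,\ t+1$ |
| $t^*$ | $t$ | $t,\ t+1$ |

Table 2: The constraints of the second scenario, for each $t\in\mathbb Z_q$.

Every agent has four neighbors, so names decide priority. We place the $Z$ agents highest, the $X$ and $Y$ agents next, and the $A$ and $B$ agents lowest.

**Lemma 2** *The problem is satisfiable for $q=4$ and unsatisfiable for $q=6$. Every solution has $A_0-B_0=2$.*

**Proof:**

In a solution $A_r\ne\bot$, and one of $X_r,Y_r$ has a plain value $t$. Thus $(M_r^t,N_r^t)$ is $(t-1,t)$ or $(t-1,t+1)$. There are three possibilities: $A_r$ is odd and $B_r$ is even; both are odd and $B_r-A_r=2$; or both are even and $A_r-B_r=2$.

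Since $(A_1,B_1)=(B_0,A_0)$, the first possibility is excluded, and the other two require $2=-2$. Hence $q=4$ and $A_0-B_0=2$. For $q=4$, a solution is $A_0=B_1=3$, $B_0=A_1=1$, $X_0=Y_0=0$, $X_1=Y_1=2$. □

Let $G_r^t$ consist of $M_r^t$ and its neighbors, namely $X_r$, $Y_r$, $N_{r'}^t$ and one $Z$ agent. The sets $G_0^t$ and $G_1^t$ partition the agents. The set $G_r^0$ also consists of $Z_r$ and its neighbors.

**Lemma 3** *(a) Suppose $N_r^t=t$. Table 2 leaves $X_r$ and $Y_r$ only the value $t^*$ if $M_r^t=t$, and only the value $t+1$ if $M_r^t=t+1$.*

*(b) Consider a session with members $G_r^t$. Suppose that, when labeling their values, $X_r$ and $Y_r$ saw $N_r^t=t$, and $N_{r'}^t$ saw $X_{r'}=Y_{r'}=t$. Then exactly one solution has no external violations. It gives $t+1$ to the four members other than the $Z$ agent.*

**Proof:**

Since $N_r^t=M_r^{t+1}$, the values compatible with $N_r^t=t$ are $t$, $t^*$ and $t+1$. They require $M_r^t$ to lie in $\{t-1\}$, $\{t\}$ and $\{t+1,t+2\}$, respectively. These sets are disjoint because $q\ge4$, which proves (a).

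In (b), the $Z$ member excludes $\bot$, so $M_r^t=N_{r'}^t$. The labels of $N_{r'}^t$ restrict this common value to $t$ or $t+1$. By (a), the value $t$ forces both $X_r$ and $Y_r$ to be starred, which is forbidden. The value $t+1$ forces $X_r=Y_r=t+1$, and this assignment has no violation. □

*Configuration* $K_t$ is given by Table 3, for both values of $r$. No agent is locked, and all flags are down, also in views and messages. Each *good_list* consists of its owner and the owner's neighbors, and the *conc_lists* are empty.

Here and in Lemma 4 we ignore **ok?** messages and *conc_list* entries that involve a $Z$ agent. Such messages are delivered as soon as possible. They have no effect, because a $Z$ agent has no conflicts once $\bot$ is gone.

| Agent | Value | View | Undelivered messages from the agent |
|---|---|---|---|
| $M_r^t$ | $t$ | $N_{r'}^t=t$; non-conflicting values of $X_r,Y_r$ | none |
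| $N_r^t$ | $t$ | $M_{r'}^t=X_r=Y_r=t$ | none |
| $X_r$ | $t^*$ | $M_r^t=N_r^t=Y_r=t$ | **ok?**$(t)$, **ok?**$(t^*)$ to each of $M_r^t,N_r^t,Y_r$ |
| $Y_r$ | $t^*$ | $M_r^t=N_r^t=X_r=t$ | **ok?**$(t)$, **ok?**$(t^*)$ to each of $M_r^t,N_r^t,X_r$ |

Table 3: Configuration $K_t$.

**Lemma 4** *Some order of delivery leads from $K_t$ to $K_{t+1}$, delivers all messages pending in $K_t$, and leaves no agent a choice.*

**Proof:**

We omit the superscript $t$. Each step is performed for both values of $r$ before the next one begins.

1. Deliver **ok?**$(t)$ from $X_r$ to $M_r$. Agent $M_r$ sees a conflict with a higher-priority neighbor, so it opens a session on $G_r$.
2. Deliver the **evaluate?** messages. The two sessions are disjoint, so all members answer **evaluate!**. Their labels meet the conditions of Lemma 3(b), and all ten agents are locked.
3. Empty the channels between $X_r$ and $Y_r$. Deliver **ok?**$(t)$, but not **ok?**$(t^*)$, from $X_r$ and $Y_r$ to $N_r$. Then empty the channels into $M_r$. It closes its session with the value $t+1$, sends no **init**, and sees no conflict.
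4. Deliver **accept!** to the $Z$ agents and to $N_r$. The new value $t+1$ of $N_r$ is compatible with its view $X_r=Y_r=t$. So $N_r$ puts $X_r$ and $Y_r$ on its *conc_list*, and sends **ok?**$(t+1)$.
5. Deliver **ok?**$(t^*)$ from $X_r$ and $Y_r$ to $N_r$. This value is also compatible with $N_r=t+1$. Both entries are deleted, and no **add!** is sent.
6. Deliver the **ok?**$(t+1)$ messages of $N_r$. Agents $X_r$ and $Y_r$ are still locked and only update their views. Agent $M_{r'}$ learns nothing new.
7. Deliver **accept!** to $X_r$. Its new value $t+1$ conflicts with the viewed value $t+1$ of $N_r=M_r^{t+1}$, so $N_r$ is not put on its *conc_list*. It sends **ok?**$(t+1)$ and examines its view. Its only conflict is with the lower-priority agent $N_r$, and it sees $Y_r=t+1$. By Lemma 3(a) for $t+1$, its only free value is $(t+1)^*$. It takes this value and sends **ok?** again. Do the same for $Y_r$.

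Now $N_r=M_r^{t+1}$ sees the non-conflicting value $t^*$ at $X_r$ and $Y_r$, while $M_r=N_r^{t+1}$ sees $t+1$. This is $K_{t+1}$. □

**Theorem 2** *CompAPO has an infinite run on a satisfiable DisCSP with ten agents and at most eight values per agent, and on an unsatisfiable one with ten agents and at most twelve values per agent. In both runs every session has a unique optimal solution, every local change has a unique free value, and the agents never hold a solution.*

**Proof:**

Start with $A_0=A_1=\bot$ and all other values 0, and deliver the **init** messages. The only conflicts are between $A_r$ and $Z_r$. Agent $A_r$ defers to $Z_r$, which has no free value and opens a session on $G_r^0$. Agents $B_r,X_r,Y_r$ lower their flags and send **ok?**$(0)$. Hold these messages between $B_r$ and $X_r,Y_r$, in both directions, and deliver the others.

Deliver all **evaluate?** messages and then all replies. The $Z$ agents have the highest priorities, so no member refuses. By Lemma 3(b), both sessions choose the value 1.

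Deliver the **accept!** messages. No receiver sees a conflict, and $Z_r$ and $A_r$ lower their flags. Agent $B_r$ puts $X_r$ and $Y_r$ on its *conc_list*, and they put $B_r$ on theirs. Now deliver the held messages. Their value 0 is compatible with the receiver's value 1, so all these entries are deleted without any **add!**.

Deliver the messages of $A_r$ and then those of $B_r$. On seeing $B_r=1$, each of $X_r,Y_r$ changes to its only free value $1^*$. The result is $K_1$, and Lemma 4 can be applied forever.

At all times either $A_0=\bot$ or $A_0-B_0\in\{-1,0,1\}$. By Lemma 2 the agents never hold a solution. □

## 5. Analyzing the Loops

Both runs contain infinitely many sessions and no growth of a *good_list*. They contradict Lemma 7 and Theorem 2 of GM, and the first also contradicts Lemma 4 of GM. Their causes are different.

### 5.1 Obsolete Values

A session of all agents makes the values consistent, but it empties only the channels into and out of the mediator. An old **ok?** between two other members may arrive after **accept!** and overwrite a correct entry of the view. The receiver then sees a conflict that does not exist, and the session that it opens makes other messages obsolete. FIFO delivery does not prevent this, because the old and the new value travel on different channels.

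### 5.2 Unreported Conflicts

The proof of Lemma 7 of GM assumes that a conflict created by concurrent sessions is reported to a mediator. In Lemma 4 above, both ends of the new conflict miss it. Agent $X_r$ hears the conflicting value too early, before its own **accept!**, and so never creates a *conc_list* entry. Agent $N_r$ hears the conflicting value too late, after an older message has deleted its entry.

## 6. Bounding the Number of Sessions

We call the following modification of the algorithm CompAPO$^+$.

**Stamps.** The successive assignments of an agent are numbered. A completed session gives each member a new assignment, even if its value stays the same. A member reports its current number in **evaluate!**, and the mediator attaches the next number to the member's entry in $s$. Values are always sent with their numbers. A value in a view is never replaced by one with a smaller number, while flags and priorities are updated as before.

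**Persistent reports.** The *conc_list* is dropped. Suppose an agent examines its view while holding an assignment given by a session $S$. Before doing anything else, it sends **add!**$(j)$ to the mediator of $S$ for every neighbor $j\notin S$ with which it sees a conflict. It never sends the same report to the same mediator twice.

Neither modification suffices alone. The first loop has no outsiders, so persistent reports leave it unchanged. The second loop never replaces a viewed value by an older one, so stamps leave it unchanged.

The analysis of CompAPO$^+$ uses only two properties of locking:

- **(L1)** A member of a completed session is locked by that session alone, from the labeling of its values until it adopts its new assignment.
- **(L2)** An agent examines its view only when it is unlocked, has no open session, and has an empty *init_list*. It opens a session or makes a local change only when an examination finds a conflict.

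By (L1), an agent adopts the assignments of its sessions in the order in which these sessions close.

**Lemma 5** *Let $j$ be a neighbor of an agent in the good_list of $M$. Once $j$ is in the view or on the init_list of $M$, every session that $M$ opens contains $j$.*

**Proof:**

When $M$ opens a session its *init_list* is empty, so $j$ is in its view. It is connected to $M$ within the view, and hence belongs to the *good_list*. □

**Lemma 6** *Suppose agent $i$ examines its view at time $\tau$, holds an assignment given by a session $S$, and sees a conflict with a member $j$ of $S$. Then the assignment of $j$ in its view was given by a session $S'$ with $i\notin S'$. Moreover, $S'$ is the last completed session of its mediator that does not contain $i$.*

**Proof:**

Let $\alpha$ be the assignment of $i$, and let $\beta$ be the assignment of $j$ in its view. No session containing $i$ closes after $S$ and before $\tau$. Otherwise, at time $\tau$, agent $i$ would be locked or would have replaced $\alpha$. Thus no assignment of $i$ later than $\alpha$ exists before $\tau$. By the stamps, $j$ sees $\alpha$ from the moment it adopts the result of $S$ until $\tau$.

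Again by the stamps, $\beta$ is no older than the assignment that $S$ gave to $j$. It is not that assignment, because it conflicts with $\alpha$. It is not a later local change either, because $j$ would have chosen a value compatible with $\alpha$. Hence $\beta$ comes from a later session $S'$ that closed before $\tau$, and so $i\notin S'$.

Agent $j$ labeled its values for $S'$ while seeing $\alpha$. The mediator of $S'$ therefore knew that $\beta$ violates $i$. After closing $S'$ it has $i$ in its view or on its *init_list*, and Lemma 5 applies. □

**Theorem 3** *In every run of CompAPO$^+$, at most $n+6ne$ sessions are completed and values change only finitely often. This holds however solutions and free values are chosen.*

**Proof:**

Set aside the first completed session of each agent. Consider any other completed session, with mediator $i$. Let $\tau$ be the first examination by $i$, after its previous completed session, that finds a conflict. Let $j$ be a conflicting neighbor. By (L2), $\tau$ is no later than the opening of the session under consideration, and $i$ has made no local change since its previous session. So the assignment of $i$ at time $\tau$ comes from some session $S$.

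**Case 1:** $j\notin S$. Charge the session under consideration to $(M,i,j)$, where $M$ is the mediator of $S$. Note that $M\ne i$, since the sessions of $i$ contain its neighbors.

Suppose one triple is charged three times in this way, at times $\tau_1<\tau_2<\tau_3$, with corresponding sessions $S_1,S_2,S_3$ of $M$. Between two of these times $i$ completes a session of its own, so $S_1,S_2,S_3$ are distinct and close in this order. Agent $i$ has sent **add!**$(j)$ to $M$ by time $\tau_1$. It is unlocked at $\tau_1$, so it sends its reply for $S_2$ later. By FIFO delivery, $M$ receives the report before it closes $S_2$. By Lemma 5, $S_3$ contains $j$, a contradiction.

**Case 2:** $j\in S$. Take $S'$ from Lemma 6 and charge $(M',i,j)$, where $M'$ is the mediator of $S'$. The pair $(M',i)$ determines $S'$, so the triple determines the assignment of $j$ that $i$ sees at $\tau$. The charged session of $i$ contains $j$ and closes after $S'$. From then on, $i$ sees only later assignments of $j$. Hence the triple is charged at most once in this way.

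There are at most $2ne$ triples, and each is charged at most three times in all. This proves the bound on sessions.

Suppose some agents make infinitely many local changes. Priorities eventually stop growing, and these agents keep announcing theirs. Let $i$ be the one among them with the lowest final priority. The values that $i$ sees for all agents that change finitely often are eventually constant. After one more local change, $i$ has no conflict with those agents. Every later conflict is with a higher-priority agent, which rules out a further local change. This is a contradiction. □

Theorem 3 does not bound canceled sessions, nor does it assert that a waiting agent eventually obtains its locks. We return to these points in section 8.

## 7. An Exponential Lower Bound

Lemma 5 of GM states that local changes cannot go on forever without a session. We show that "forever" cannot be replaced by any polynomial bound, or even by $c^n$ with $c<2$.

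The flags are the main obstacle. An agent may act only after its higher-priority neighbors have lowered their flags, and it must then respect the values that they announced. We let every agent announce a value $\bot$ that places no restriction on the agents below it. A few sessions then remove $\bot$, and the news is delayed on its way down.

Fix $w\ge2$ and $m\ge2w+1$. The problem has $n=m+2w+2$ agents: *counters* $C_1,\dots,C_m$, and pairs $Z_r,W_r$ for $0\le r\le w$. Let $J_i=\{j:\max(1,i-w)\le j<i\}$.

The domain of $C_1$ is $\{\bot,1\}$. For $i\ge2$, the domain of $C_i$ consists of $\bot$ and all bit vectors indexed by $J_i$. Let $\pi(x)$ be the sum of the bits of $x$ modulo 2, with $\pi(1)=1$ and $\pi(\bot)=0$. For $j\in J_i$ impose the constraint

$$C_i=\bot\quad\text{or}\quad C_i[j]=\pi(C_j).\tag{1}$$

Place the counters on a circle in order, and join all other pairs at circular distance at most $w$ by universal constraints.

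The domain of $Z_r$ is $\{\bot,0\}$, and that of $W_r$ is $\{0\}$. We require $Z_r=W_r$. For every $i\equiv r\pmod{w+1}$, we forbid the pair $Z_r=0$, $C_i=\bot$.

All counters have $2w+1$ neighbors, and we name them so that priority increases with the index. Each $Z_r$ has higher priority than $W_r$, which has a single neighbor.

**Theorem 4** *For every $w\ge2$ and $n\ge4w+3$, there is a DisCSP with $n$ agents, at most $2^w+1$ values per agent, and a unique solution, on which both CompAPO and CompAPO$^+$ have a run with at least*

$$\left(2-2^{1-w}\right)^{\,n-2w-4}$$

*local changes, and at least as many messages. These changes occur in a prefix of the run that has only $w+1$ sessions, and in which every choice after the initial values is forced.*

**Proof:**

In a solution every $Z_r$ is 0, so no counter is $\bot$. Then $C_1=1$, and (1) determines the other counters in order. Hence there is exactly one solution.

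Start with all counters and all $Z_r$ at $\bot$, and deliver the **init** messages. The only conflicts are between $Z_r$ and $W_r$. The counters lower their flags, and we deliver all their messages. Agent $W_r$ defers to $Z_r$, which has no free value and opens a session. The $w+1$ sessions are disjoint. Deliver all **evaluate?** messages, and then all replies.

No constraint of type (1) joins two members of one session, and each counter labeled its values while seeing $\bot$ at all neighboring counters. Each session therefore has a unique solution without external violations. It sets $Z_r=0$, gives $C_1$ the value 1 if $C_1$ is a member, and gives every other counter in the session the zero vector.

Deliver the **accept!** messages, and hold the **ok?** messages of the counters. Each counter now sees all flags down, its $Z$ neighbor at 0, and all neighboring counters at $\bot$.

For $i=2,\dots,m$ in turn, empty the channels $C_j\to C_i$ with $j\in J_i$. Hold all other messages, including any **add!**. Priorities do not change, and $C_i$ continues to see its higher neighboring counters at $\bot$.

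Consider a message that changes the parity $\pi(C_j)$ seen by $C_i$. It creates one conflict, with the lower-priority agent $C_j$. The value $\bot$ is excluded by the $Z$ neighbor, so the only free value of $C_i$ is its current vector with bit $j$ flipped. Thus $C_i$ makes a local change, which flips its own parity. A message that preserves the viewed parity causes no change.

Let $f_i$ count the parity flips in the sequence of values of $C_i$, starting from $\bot$. For $i\ge2$ this is the number of its local changes, and

$$f_1=1,\qquad f_i=\sum_{j\in J_i}f_j.$$

Put $\lambda=2(1-2^{-w})$. We claim that $f_i\ge\lambda^{i-2}$. This holds for $i=1$, and also for $2\le i\le w+1$, where $f_i=2^{i-2}$. For larger $i$ it follows by induction, because

$$\sum_{h=1}^w\lambda^{-h}\ \ge\ \frac{1}{1-2^{-w}}\sum_{h=1}^w2^{-h}\ =\ 1.$$

So $C_m$ alone makes at least $\lambda^{n-2w-4}$ local changes, and each sends a message.

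No viewed value was replaced by an older one, and no report was delivered. The argument therefore applies to both algorithms. Delivering all further messages in the order of sending extends this prefix to a run. □

Five values per agent already give exponential growth: for $w=2$ the $f_i$ are the Fibonacci numbers. For $0<\varepsilon<1$, a constant $w$ with $2^{1-w}\le\varepsilon$ gives $\Omega((2-\varepsilon)^n)$ messages. Taking $w=\lceil\log_2n\rceil$ gives at most $2n$ values per agent and $\Omega(2^n/n^2)$ messages.

The local changes above occur under fixed priorities, starting with at most one message in each channel. For such stretches the base 2 cannot be improved.

**Proposition 1** *Consider a segment of a run of either algorithm in which no session closes, no **accept!** is received, and all priorities are constant and known to the neighbors. If each channel initially holds at most $b$ messages, the segment has fewer than $(b+2)2^n$ local changes.*

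**Proof:**

Number the agents by increasing priority, and let $c_i$ count the local changes of agent $i$. The value of $j$ in the view of $i$ changes at most $b+1+c_j$ times. Between two local changes of $i$, the viewed value of some lower agent must change. Hence

$$c_i\le1+\sum_{j<i}(b+1+c_j).$$

By induction, $c_i+b+1\le(b+2)2^{i-1}$. Summing over $i$ proves the claim. □

## 8. A Complete Variant with Polynomial Communication

Let OrdAPO be CompAPO$^+$ with two further changes.

**Limited local changes.** An agent whose current assignment came from a local change does not make another one. It opens a session instead.

**Ordered locking.** Flags, **wait!** and cancellations are removed. A mediator requests the locks of the members, including its own, one at a time in increasing order of name. A request that cannot yet be granted waits in a FIFO queue. A member labels its values when it grants its lock. A mediator does not examine its view while its session is open.

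**Theorem 5** *OrdAPO is complete, and each of its runs has $O(n^3e)$ messages.*

**Proof:**

Properties (L1) and (L2) still hold, so the proof of Theorem 3 bounds the completed sessions by $n+6ne$. At most $n$ further sessions are open. A session costs $O(n^2)$ messages, including the **ok?** messages of its members.

Each agent makes at most one more local change than the number of completed sessions that contain it, and a local change costs at most $n$ messages. There are at most $n^2$ **init** messages and $2ne$ reports. The total is $O(n^3e)$, so every run stops.

An announcement that no solution exists is correct, because it follows an unsolvable subproblem. Suppose the run stops without one. All **init** exchanges have then finished.

No session is open at this point. Otherwise, consider an open session that waits for the lock with the largest name. That lock is held by another open session, which must be waiting for a still larger name. It follows that no agent is locked.

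The last assignment of each agent has reached all its neighbors, and the stamps have kept it in their views. Each agent has examined its view since it was last blocked and since it last received a value. That examination opened no session, so it either found no conflict or ended in a local change to a free value. The final assignment is therefore a solution. □

## 9. Conclusions

Growth of subproblems does not make CompAPO terminate. The algorithm can loop when its subproblems are already maximal, and it can loop without enlarging them when its agents have no choices to make. Stamps remove the first loop and persistent reports remove the second. Together they bound the number of completed sessions by $n+6ne$.

Few sessions do not imply few messages. With the local-change rule of APO, even the repaired algorithm can send $\Omega(2^n/n^2)$ messages. Allowing each agent one local change between sessions, together with ordered locking, gives a complete algorithm with polynomial communication. We have not determined whether $O(ne)$ is the right order for the number of sessions, and we have not measured the effect of these changes on typical instances.
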